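\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{Self-dual discrete imprecise copulas by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ko\v{s}ir and Perrone proved that the dense alternating sign matrices $F_n^2,\dots,F_n^{n-1}$, $n\ge4$, give a maximal chain of self-dual discrete imprecise copulas, all of them coherent. We give a short, self-contained proof in which no defect matrix is computed. The two members of each pair are the floor and the ceiling of one affine function, truncated by the Fr\'echet bounds. Rounding the two variables separately proves coherence, and duality then needs only one unit square at each point. The method also gives their non-dense pairs for $n\ge7$, and analogues with any number of consecutive zero diagonals on sufficiently large grids.

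\medskip\noindent
\emph{Keywords:} Imprecise copulas, Discrete quasi-copulas, Duality, Alternating sign matrices, Rounding.
\end{abstract}

\section{Introduction}

When the available information does not single out a probability distribution, the theory of imprecise probability \cite{Walley} works with a lower and an upper bound for it. The dependence between two random variables is described by a copula \cite{Nelsen}, and the point-wise bounds of a family of copulas are in general only quasi-copulas. This leads to the notion of an \emph{imprecise copula}, a pair $(P,Q)$ of quasi-copulas linked by four rectangle inequalities \cite{MMPV}. The pair \emph{avoids sure loss} if some copula lies between $P$ and $Q$. It is \emph{coherent} if $P$ and $Q$ are the envelopes of the copulas between them.

Dibala et al.\ \cite{DSMK} expressed the rectangle inequalities as $P_M\le Q$ and $P\le Q_O$, using their main and opposite defect transformations. A pair for which both are equalities is called \emph{self-dual}, or a \emph{dual pair}. Omladi\v{c} and Stopar \cite{OS} found a discrete dual pair with $P\ne Q$, and showed that an imprecise copula may contain no copula.

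Ko\v{s}ir and Perrone \cite{KP} studied dual pairs through alternating sign matrices (ASM). Their main result concerns the dense matrices $F_n^k$ of Brualdi and Schroeder \cite{BS}. It states that the associated quasi-copulas satisfy
\begin{equation}\label{eq:main}
Q(F_n^k)_M=Q(F_n^{k-1}),\qquad Q(F_n^k)_O=Q(F_n^{k+1})\qquad(2\le k\le n-1),
\end{equation}
and that the resulting dual pairs $(Q(F_n^k),Q(F_n^{k-1}))$, $3\le k\le n-1$, form a maximal chain and are coherent \cite[Thm.~4.8, Cor.~4.9, Thm.~4.10]{KP}. Their proof classifies, by induction, all rectangles of negative volume in a dense ASM, and then finds and compares the defect matrices. Coherence takes a separate argument, in which a defect matrix is split by the parity of its rows and each part is checked to produce a copula. We know of no other proof. Ko\v{s}ir, Perrone and Stopar \cite[Thm.~4.1]{KPS} use these results as input to show that every imprecise copula with two dense bounds is coherent. They also construct, for $n\ge17$, dual pairs of ASM that do not avoid sure loss.

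In this paper we reverse the order of the argument and prove coherence first. It holds for a general reason: the truncated floor and ceiling of $f(r)+g(s)$ form a coherent pair whenever $f$ and $g$ are increasing and $1$-Lipschitz. Coherence already gives $P_M\le Q$ and $P\le Q_O$, so negative rectangles need not be classified. Since $Q-P\le1$, it remains only to point to one negative unit square for each equality wherever $P\ne Q$. The same construction covers the non-dense pairs, which are treated separately in \cite[\S5]{KP}.

The ingredients have precedents. Truncation by the Fr\'echet bounds is a standard device (see, e.g., \cite{SKSMK}), and the diagonal copulas of Fredricks and Nelsen \cite{FN} are truncations of functions $f(x)+f(y)$. Rounding with a common shift is familiar in combinatorial optimization \cite{BTV}. Our formula for $Q(F_n^k)$ is an elementary description of the height function of $F_n^k$ (see \cite[\S8]{SW} for this notion), and we claim no novelty for it. Our contribution is to combine these ideas into a proof of coherence and duality.

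Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:round} presents the rounding construction. The proof of the main theorem is completed in Sections~\ref{sec:formula} and~\ref{sec:chain}, and it uses no outside result. The rest of Section~\ref{sec:dense} gives short proofs of the patchwork theorem and of the characterization of dense dual pairs from \cite{KP}. Section~\ref{sec:nondense} treats non-dense pairs, and Section~\ref{sec:concl} concludes.

\section{Discrete quasi-copulas, defects, and imprecise copulas}\label{sec:prelim}

\subsection{Quasi-copulas and their matrices}

Let $L_n=\{0,1,\dots,n\}$. A rectangle $R=[a,b]\times[c,d]$ with vertices in $L_n^2$, possibly degenerate, has \emph{main corners} $(a,c),(b,d)$ and \emph{opposite corners} $(a,d),(b,c)$. Its volume with respect to a function $h$ is
\[
V_h(R)=h(a,c)+h(b,d)-h(a,d)-h(b,c).
\]
The \emph{cell} $(i,j)$ is the unit square $[i-1,i]\times[j-1,j]$. The word ``increasing'' is meant in the weak sense.

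\begin{definition}
A \emph{discrete quasi-copula} is a function $Q\colon L_n^2\to[0,n]$ that is increasing and $1$-Lipschitz in each variable and satisfies $Q(r,0)=Q(0,r)=0$ and $Q(r,n)=Q(n,r)=r$ for all $r$. It is a \emph{discrete copula} if all cells, and hence all rectangles, have nonnegative volume. Otherwise it is \emph{proper}.
\end{definition}

We usually omit the word ``discrete''. The Fr\'echet bounds
\[
W(r,s)=\max\{0,r+s-n\},\qquad M(r,s)=\min\{r,s\}
\]
are copulas with $W\le M$.

An \emph{ASM} is a square matrix with entries in $\{0,1,-1\}$ in which the nonzero entries of each row and each column alternate in sign and sum to $1$. An $n\times n$ ASM $A$ determines the quasi-copula $Q(A)(r,s)=\sum_{i\le r,\,j\le s}a_{ij}$, for which the cell $(i,j)$ has volume $a_{ij}$. Every integer-valued quasi-copula arises in this way.

\subsection{Defects and imprecise copulas}

The \emph{main defect} $D_M^Q(x)$ is the infimum of $V_Q(R)$ over the rectangles having $x$ as a main corner. The \emph{opposite defect} $D_O^Q(x)$ is the infimum over those having $x$ as an opposite corner. Both are nonpositive, since degenerate rectangles are allowed. Following \cite{DSMK}, put
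\[
Q_M=Q-D_M^Q,\qquad Q_O=Q+D_O^Q .
\]

\begin{definition}
A pair $(P,Q)$ of quasi-copulas is an \emph{imprecise copula} if
\begin{equation}\label{eq:IC}
Q(x)+P(y)-P(z)-P(w)\ge0,\qquad Q(x)+Q(y)-Q(z)-P(w)\ge0
\end{equation}
whenever $x,y$ are the main corners and $z,w$ the opposite corners of a rectangle, each in either order. It is a \emph{dual pair} if $P_M=Q$ and $Q_O=P$. It \emph{avoids sure loss} if there is a copula $C$ with $P\le C\le Q$. It is \emph{coherent} if, in addition, $P$ and $Q$ are the point-wise infimum and supremum of all such $C$.
\end{definition}

The inequalities \eqref{eq:IC} read $P(x)-V_P(R)\le Q(x)$ and $P(w)\le Q(w)+V_Q(R)$. Thus they say exactly that $P_M\le Q$ and $P\le Q_O$. In \cite{KP} both bounds are also assumed to be proper. For a dual pair this amounts to $P\ne Q$, because each defect vanishes identically precisely for copulas.

The following observation is well known; see \cite{MMPV} and \cite[Lemma~9]{OS}.

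\begin{lemma}\label{lem:coh}
A coherent pair is an imprecise copula.
\end{lemma}

\begin{proof}
If $C$ is a copula between $P$ and $Q$, then $Q(x)+C(y)-P(z)-P(w)$ and $Q(x)+Q(y)-C(z)-P(w)$ are both at least $V_C(R)\ge0$. Take the infimum of each expression over $C$.
\end{proof}

\section{Rounding construction}\label{sec:round}

The \emph{truncation} of a function $h\colon L_n^2\to\mathbb R$ is
\[
\tr h=\max\{W,\min\{M,h\}\}.
\]
We first show that, for the functions we need, truncation creates no negative mass.

\begin{lemma}\label{lem:trunc}
Let $h\colon L_n^2\to\mathbb Z$ be increasing and $1$-Lipschitz in each variable. Then $G=\tr h$ is a quasi-copula, and $G=h$ at all four corners of every cell of negative $G$-volume.
\end{lemma}

\begin{proof}
Maxima and minima preserve monotonicity and the Lipschitz condition, and $W=M$ on the boundary. So $G$ is a quasi-copula. Its steps are $0$ or $1$, so its values at the corners of a negative cell $(i,j)$ have the form
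\[
\begin{pmatrix}G(i-1,j-1)&G(i-1,j)\\ G(i,j-1)&G(i,j)\end{pmatrix}
=\begin{pmatrix}a-1&a\\ a&a\end{pmatrix}.
\]
From $G\le M$ at the opposite corners we get $a<\min\{i,j\}$. Hence $G<M$, and so $h\le G$, at both main corners. From $G\ge W$ at the main corners we get $a\ge\max\{1,i+j-n\}$. Hence $G>W$, and so $h\ge G$, at both opposite corners. Since the steps of $h$ are also $0$ or $1$, these four inequalities between $h$ and $G$ are equalities.
\end{proof}

We call $x\in L_n^2$ a \emph{gap point} of a real function $h$ if $h(x)\notin\mathbb Z$ and $W(x)<h(x)<M(x)$.

\begin{proposition}\label{prop:round}
Let $h(r,s)=f(r)+g(s)$, where $f,g\colon L_n\to\mathbb R$ are increasing and $1$-Lipschitz. Put $P=\tr{\fl h}$ and $Q=\tr{\ce h}$.
\begin{enumerate}
\item[(a)] The pair $(P,Q)$ is a coherent imprecise copula.
\item[(b)] If every gap point is a main corner of a rectangle of negative $P$-volume, then $P_M=Q$.
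\item[(c)] If every gap point is an opposite corner of a rectangle of negative $Q$-volume, then $Q_O=P$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:trunc}, $P$ and $Q$ are quasi-copulas. For $\theta\in\mathbb R$ let
\[
u_\theta(r,s)=\fl{f(r)+\theta}+\ce{g(s)-\theta}.
\]
Every cell has $u_\theta$-volume zero, so $C_\theta=\tr{u_\theta}$ is a copula by Lemma~\ref{lem:trunc}. As $u_\theta$ is integer-valued and $|u_\theta-h|<1$, we have $P\le C_\theta\le Q$. At a given point $(r,s)$, the lower bound is attained for $\theta=g(s)$ and the upper bound for $\theta=-f(r)$. With Lemma~\ref{lem:coh}, this proves (a).

By (a), the integer-valued functions $P_M$ and $Q_O$ lie between $P$ and $Q$. Now $Q-P$ equals $1$ at the gap points and $0$ elsewhere. The hypothesis of (b) gives $P_M>P$ at every gap point, and that of (c) gives $Q_O<Q$ there. Both claims follow.
\end{proof}

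\section{Dense alternating sign matrices and dual pairs}\label{sec:dense}

\subsection{The matrices $F_n^k$ and their quasi-copulas}\label{sec:formula}

An ASM is \emph{dense} if the nonzero entries of each row and each column are consecutive. For $1\le k\le n$, the dense $n\times n$ ASM $F_n^k$ of \cite{BS} has entry $(-1)^{i+j-k-1}$ in the positions $(i,j)$ with
\begin{equation}\label{eq:supp}
k+1\le i+j\le 2n-k+1,\qquad |i-j|\le k-1,
\end{equation}
and zeros elsewhere. In particular, $Q(F_n^1)=M$ and $Q(F_n^n)=W$. We write
\[
h_k(r,s)=\frac{r+s-k}{2}.
\]

\begin{lemma}\label{lem:formula}
For $1\le k\le n$ we have $Q(F_n^k)=\tr{\ce{h_k}}$.
\end{lemma}

\begin{proof}
The function $G=\tr{\ce{h_k}}$ agrees with $\ce{h_k}$ exactly where $k-1\le r+s\le 2n-k+1$ and $|r-s|\le k$. All four corners of the cell $(i,j)$ lie in this region if and only if \eqref{eq:supp} holds. With $t=i+j-k$, such a cell has volume
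\[
\ce{t/2}-2\ce{(t-1)/2}+\ce{(t-2)/2}=(-1)^{t-1},
\]
which is the entry of $F_n^k$. These cells therefore carry the whole mass $G(n,n)=n$. The other cells have nonnegative volume by Lemma~\ref{lem:trunc}, so they have volume zero.
\end{proof}

\subsection{The maximal chain of dual pairs}\label{sec:chain}

We can now prove the main theorem. Parts (b) and (c) are the identities \eqref{eq:main}.

\begin{theorem}[Ko\v{s}ir and Perrone]\label{thm:main}
Let $1\le k\le n-1$, $P=Q(F_n^{k+1})$ and $Q=Q(F_n^k)$.
\begin{enumerate}
\item[(a)] The pair $(P,Q)$ is a coherent imprecise copula, and so it avoids sure loss.
\item[(b)] If $k\le n-2$, then $P_M=Q$.
\item[(c)] If $k\ge2$, then $Q_O=P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\ce{h_{k+1}}=\fl{h_k}$, Lemma~\ref{lem:formula} gives $P=\tr{\fl{h_k}}$ and $Q=\tr{\ce{h_k}}$. So Proposition~\ref{prop:round} applies and gives (a).

We have $W\le h_k\le M$ exactly on the region $k\le r+s\le 2n-k$, $|r-s|\le k$. There $P=\fl{h_k}$ and $Q=\ce{h_k}$. The gap points are the points with
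\[
r+s\in\{k+1,k+3,\dots,2n-k-1\},\qquad r-s\in\{1-k,3-k,\dots,k-1\},
\]
and their horizontal and vertical neighbors also lie in the region.

If $k\le n-2$, the first list has at least two terms. So every gap point is a main corner of a cell whose other main corner is also a gap point. On this cell $h_k$ equals $a\pm\frac12$ at the main corners and $a$ at the opposite ones, for some integer $a$. Its $P$-volume is $(a-1)+a-2a=-1$, which proves (b).

If $k\ge2$, the second list has at least two terms. So every gap point is an opposite corner of a cell whose other opposite corner is also a gap point. Now $h_k$ equals $a+\frac12$ at the opposite corners and $a,a+1$ at the main ones. The $Q$-volume is $a+(a+1)-2(a+1)=-1$, which proves (c).
\end{proof}

\begin{corollary}
For $n\ge4$, any two consecutive members of $Q(F_n^{n-1}),Q(F_n^{n-2}),\dots,Q(F_n^2)$ form a coherent dual pair of proper quasi-copulas. The chain is maximal, because $Q(F_n^{n-1})_O=W$ and $Q(F_n^2)_M=M$ are copulas.
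\end{corollary}

\begin{example}
Let $n=4$ and $k=2$. Omitting row and column $0$, we have
\[
\tr{h_2}=\begin{pmatrix}0&1/2&1&1\\ 1/2&1&3/2&2\\ 1&3/2&2&3\\ 1&2&3&4\end{pmatrix}.
\]
The four fractions mark the gap points. Rounding them down gives $Q(F_4^3)$, and rounding them up gives $Q(F_4^2)$.
\end{example}

Take $f(r)=r/2$ and $g(s)=(s-k)/2$ in Proposition~\ref{prop:round}. Since $C_{\theta+1}=C_\theta$, its proof then uses only the two copulas $C_0$ and $C_{1/2}$, whose sum is therefore $P+Q$. So $F_n^k+F_n^{k+1}$ is a sum of two permutation matrices, which recovers \cite[Prop.~4.2]{KP}.

\subsection{Patchwork}

To pass to arbitrary dense ASM we use the patchwork theorem \cite[Thm.~3.2]{KP}. We prove it for both grids and the unit square, to which the definitions of Section~\ref{sec:prelim} carry over. The key point, that a negative rectangle lies inside a single patch, is taken from \cite{KP}. Here it is used once to obtain all the claims.

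Divide the square into rectangles $R_1,\dots,R_p$ with disjoint interiors and with vertices in the domain. The \emph{patchwork} \cite{KKOS} of quasi-copulas $Q_1,\dots,Q_p$ has on $R_i$ the form
\[
Q(r,s)=f_i(r)+g_i(s)+v_i\,Q_i(\varphi_i(r),\psi_i(s)).
\]
Here $v_i\ge0$, and the last term is omitted if $v_i=0$. Otherwise $\varphi_i$ and $\psi_i$ are increasing, and $\Phi_i=(\varphi_i,\psi_i)$ maps the part of the domain in $R_i$ onto the domain of $Q_i$. These data are fixed so that the pieces agree along common edges and $Q$ has the boundary values of a quasi-copula. Neither requirement depends on the choice of the $Q_i$.

\begin{theorem}\label{thm:patch}
Let $P$ and $Q$ be the patchworks, with the same data, of quasi-copulas $P_i$ and $Q_i$. Then $P$ and $Q$ are quasi-copulas, and the main and opposite transformations act on them patch by patch. If $(P_i,Q_i)$ is an imprecise copula (respectively, a dual pair, a coherent pair) whenever $v_i>0$, then so is $(P,Q)$.
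\end{theorem}

\begin{proof}
Given the boundary values, monotonicity and the Lipschitz condition say exactly that the rectangles meeting the boundary have nonnegative volume. For every rectangle $R$,
\begin{equation}\label{eq:patch}
V_Q(R)=\sum_{i:\,R\cap R_i\ne\emptyset}v_i\,V_{Q_i}\bigl(\Phi_i(R\cap R_i)\bigr).
\end{equation}
Unless $R$ lies in the interior of one patch, each nonempty $R\cap R_i$ meets the boundary of $R_i$, and all terms are nonnegative. Hence $Q$ is a quasi-copula, and only rectangles inside $R_i$ matter for the defects at a point of $R_i$. As $\varphi_i$ and $\psi_i$ are increasing and onto, on $R_i$ we get
\[
D_M^Q=v_i\,D_M^{Q_i}\circ\Phi_i,\qquad D_O^Q=v_i\,D_O^{Q_i}\circ\Phi_i,
\]
and likewise for $P$. So the transformations act patch by patch. The relations $P_M\le Q$ and $P\le Q_O$ are therefore inherited from the patches, and so are the corresponding equalities. Finally, a patchwork of copulas is a copula by \eqref{eq:patch}, so coherence is inherited too.
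\end{proof}

\subsection{Characterization of dense dual pairs}

We first give a short proof of the structure theorem \cite[Thm.~4.4]{KP}.

\begin{lemma}\label{lem:blocks}
A dense ASM has a block form with exactly one nonzero block in each block row and block column, where each nonzero block is $F_1^1$ or $F_m^k$ with $2\le k\le m-1$.
\end{lemma}

\begin{proof}
Join two nonzero entries if they are adjacent in a row or column. By density, each row and each column meets just one connected component. So the components divide the rows and the columns into intervals, and each component spans a block that is itself an ASM.

Consider one such block, of size $m$, and let the nonzero entries of its row $i$ occupy columns $\lambda_i,\dots,\rho_i$. By connectedness the signs follow a checkerboard pattern. Every row starts with $1$, so $\lambda_{i+1}-\lambda_i$ is odd. Consecutive rows overlap, so if one of them started at least two columns before the other, its first $-1$ would have a zero directly above or below it. This is impossible in a dense ASM. Hence $\lambda_{i+1}-\lambda_i=\pm1$.

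A step $+1$ followed by a step $-1$ would violate density in a column. Thus $\lambda_i=1+|i-k|$ for some $k$, and by symmetry $\rho_i=m-|i-k'|$ for some $k'$. The first row has one nonzero entry, so $k'=m-k+1$. These are the rows of $F_m^k$. If $m>1$, connectedness excludes $k=1$ and $k=m$.
\end{proof}

Part (a) of the next theorem is the characterization of dense dual pairs in \cite[Thm.~4.11]{KP}, and part (b) is \cite[Thm.~4.1]{KPS}. We deduce them from the blocks as those papers do.

\begin{theorem}
Let $A$ be a dense ASM and $P=Q(A)$.
\begin{enumerate}
\item[(a)] The pair $(P,P_M)$ is a dual pair of proper quasi-copulas if and only if $A$ has a block $F_m^k$ with $m>1$, and all such blocks have $k\ge3$. The same holds for $(P_O,P)$ with $k\le m-2$ in place of $k\ge3$.
\item[(b)] If $B$ is a dense ASM and $(P,Q(B))$ is an imprecise copula, then it is coherent.
\end{enumerate}
\end{theorem}

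\begin{proof}
By Lemma~\ref{lem:blocks}, $P$ is a patchwork of quasi-copulas $Q(F_m^k)$. The maps $\Phi_i$ are translations, with $v_i=1$ on the nonzero blocks and $v_i=0$ on the others. So we may apply Theorem~\ref{thm:main} block by block.

Blocks of size $1$ are fixed by both transformations, and $P$ is proper exactly when there is a larger block. For a larger block, $(Q(F_m^k)_M)_O=Q(F_m^{k-1})_O$. This equals $Q(F_m^k)$ if $k\ge3$, and it equals the copula $M$ if $k=2$. In the same way, $(Q(F_m^k)_O)_M$ equals $Q(F_m^k)$ if $k\le m-2$, and $W$ if $k=m-1$. This proves (a).

Let $Q=Q(B)$. By Theorems~\ref{thm:main} and~\ref{thm:patch}, the pairs $(P,P_M)$ and $(Q_O,Q)$ are coherent. Both intervals lie inside $[P,Q]$, which proves (b).
\end{proof}

\section{Non-dense dual pairs}\label{sec:nondense}

We now replace the slope $1/2$ of $h_k$ by $1-1/q$.

\begin{theorem}\label{thm:q}
Let $q,d\ge2$ and $n>(d+1)(q-1)$ be integers. Put $k=n-d$ and $h(r,s)=(1-1/q)(r+s-k)$. Then $P=\tr{\fl h}$ and $Q=\tr{\ce h}$ form a coherent dual pair of proper quasi-copulas.
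\end{theorem}

\begin{proof}
Proposition~\ref{prop:round}(a) gives coherence, and $P\ne Q$ because $(1,k)$ is a gap point. With $t=r+s-k$ we have $\fl h=t-\ce{t/q}$ and $\ce h=t-\fl{t/q}$. Also, $h\ge\max\{0,r+s-n\}$ exactly when $0\le t\le qd$.

Let $(r,s)$ be a gap point, where by symmetry $r\le s$. Write its value of $t$ as $mq+e$ with $0\le m<d$ and $0<e<q$, and put $b=m(q-1)$. Then
\begin{equation}\label{eq:room}
r\ge b+e,\qquad s\ge b+q .
\end{equation}
The first inequality is $r\ge\ce{h(r,s)}$. For the second, the hypothesis on $n$ gives $k\ge(d+1)(q-2)+2\ge(m+2)(q-2)+2$, so $2s\ge k+mq+1\ge2(b+q)-1$.

The table lists three rectangles and the rounded values of $h$ at their corners.
\[
\begin{array}{l|l|c|c}
\text{role of }(r,s)&\text{rectangle}&\text{function}&\text{corner values}\\ \hline
\text{opposite}&[r,r+q-e]\times[s-e,s]&\ce h&
\begin{pmatrix}b&b+e\\ b+q-e&b+q-1\end{pmatrix}\\[12pt]
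\text{main, if }m\ge1&[r-e,r]\times[s-e,s]&\fl h&
\begin{pmatrix}b-e&b\\ b&b+e-1\end{pmatrix}\\[12pt]
\text{main, if }m=0&[r,r+q-e]\times[s,s+1]&\fl h&
\begin{pmatrix}e-1&e\\ q-1&q-1\end{pmatrix}
\end{array}
\]
At every corner $(r',s')$ we have $0\le t\le qd$, so the listed value is at least $\max\{0,r'+s'-n\}$. By \eqref{eq:room}, it is at most $\min\{r',s'\}$. Hence the corner lies in $L_n^2$ and truncation does not change the value. Each of the three volumes is $-1$, so Proposition~\ref{prop:round}(b) and (c) give duality.
\end{proof}

\begin{example}
Let $q=3$ and $d=2$, so that the hypothesis is $n\ge7$. Before truncation the values are
\[
\begin{array}{c|rrrrrrr}
r+s-n&-2&-1&0&1&2&3&4\\ \hline
\fl h&0&0&1&2&2&3&4\\
\ce h&0&1&2&2&3&4&4
\end{array}
\]
and $P=Q=W$ outside this band. These are the pairs $(Q(A_n),Q(B_n))$ of \cite[\S5]{KP}, which originate in \cite[Example~11]{OS}.
\end{example}

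For general $q$, taking second differences shows that, on the cells unaffected by truncation, the antidiagonals of both ASM repeat the pattern $1,0,\dots,0,-1$ with $q-2$ zeros. Column $k+1$ of the ASM of $P$ and column $k$ of the ASM of $Q$ begin with this pattern, so neither matrix is dense when $q\ge3$. Ko\v{s}ir and Perrone asked whether duality survives the insertion of more zero diagonals \cite[\S6]{KP}. Theorem~\ref{thm:q} shows that it does for these periodic patterns when $n>(d+1)(q-1)$.

\section{Conclusions}\label{sec:concl}

The dense chain and the non-dense pairs of \cite{KP} come from rounding affine functions of slope $1/2$ and $2/3$, respectively. In both cases coherence is an instance of Proposition~\ref{prop:round}, and it reduces duality to a local check. The construction does not produce every dual pair of ASM, since some of those do not avoid sure loss \cite{KPS}. It would be interesting to determine exactly which functions $f$ and $g$ in Proposition~\ref{prop:round} give dual pairs.

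\end{document}
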